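# The least favourable design for linear spline smoothing

Claude

*Autonomous unpublished manuscript*

We study the estimation of a regression function with square-integrable derivative from bounded data, when the distribution of the design on $[0,1]$ is arbitrary. The asymptotic minimax $L_2$ risk is found in closed form. Its constant is $0.4721\ldots$, in place of Pinsker's $0.4235\ldots$, and an adaptive linear spline attains it. A sequence of designs is least favourable if and only if it approaches a lattice of equal atoms, whose number is an explicit multiple of $n^{1/3}$. For the optimally tuned linear smoothing spline the constant is exactly $1/2$. The proofs rest on a sharp inequality for the frequencies of a vibrating string, which strengthens a classical bound of Krein.

*Keywords:* Krein string; least favourable design; minimax risk; Pinsker's constant; smoothing splines

## 1. Introduction

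Suppose that $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in[0,1]\times[-L,L]$ are observed. The law $\mu$ of $X$ is called the design. An estimate $m_n$ of $m(x)=\mathbf E\{Y|X=x\}$ is judged by $\|m_n-m\|_\mu^2=\int|m_n-m|^2\,d\mu$, and smoothness is measured by $J^2(m)=\int_0^1 m'(x)^2dx$.

Kohler, Krzyżak and Schäfer (2002) proved that truncated smoothing splines reach the optimal rate, up to a logarithmic factor, whatever the design. They select the smoothing parameter with a penalty that is the same for all designs, while their benchmark is the lower bound of Stone (1982) for regular designs. This suggests a question. Once every design is admitted, which one is the hardest, and what is its exact risk?

We answer this for univariate smoothness of order one. Fix $L,Q>0$. Let $\mathcal P(\mu)$ consist of the distributions of $(X,Y)$ with design $\mu$, $|Y|\le L$ and $J^2(m)\le Q$. Put

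$$R_n(\mu)=\inf_{m_n}\sup_{\mathcal P(\mu)}\mathbf E\|m_n-m\|_\mu^2,\qquad R_n=\inf_{m_n}\sup_\mu\sup_{\mathcal P(\mu)}\mathbf E\|m_n-m\|_\mu^2,$$

and $r_n=Q^{1/3}(L^2/n)^{2/3}$. For the uniform design, the constant in front of $r_n$ given by Pinsker's theory is $3(6\pi)^{-2/3}=0.4235\ldots$. Define

$$a=\frac{8-\sqrt{64-6\pi^2}}{3\pi}=0.6167\ldots,\qquad A=\frac a3\Big(1-\frac{2a}\pi\Big),\qquad C_*=3\Big(\frac A2\Big)^{2/3}=0.4721\ldots. \tag{1}$$

We show that $R_n/r_n\to C_*$. We also find all sequences of designs for which $R_n(\mu_n)/r_n\to C_*$. Up to negligible perturbations, they consist of $0.777\ldots(Qn/L^2)^{1/3}$ equally spaced atoms of equal mass.

### 1.1. Discussion of related results

Exact minimax constants over Sobolev balls originate with Pinsker (1980). In regression, Speckman (1985) found the minimax linear estimate, which we use below, and Nussbaum (1985) obtained the sharp bound over all estimates. Golubev and Nussbaum (1990) treated non-normal errors, and Efromovich (1996) treated random designs. Carter *et al.* (1992) compared Speckman's estimate with the smoothing spline. The asymptotic constants in these works refer to designs governed by a regular density.

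For arbitrary designs, the results known to us determine the order of the risk. Kohler (2000) and Kohler *et al.* (2002) give rates; see also Györfi *et al.* (2002). Pathak *et al.* (2024) characterize the minimax risk over an ellipsoid, for a given design, up to universal factors. We are not aware of an earlier evaluation of the maximum over designs, or of a description of the maximizers.

Our problem reduces to one about a string with mass distribution $\mu$. Krein (1955) minimized a single frequency over all strings of given mass; see also Banks (1960). The minimizer for the $j$th frequency has $j$ beads, so these bounds cannot be attained simultaneously and do not give sharp bounds for sums. We combine two known tools: the positivity of the Lyapunov exponent in the formula of Thouless (1972), and the Poisson–Jensen formula, used as in the sum rules of Killip and Simon (2003). Eckhardt and Kostenko (2023) derive sum rules for perturbations of certain infinite strings. Periodic extremizers of eigenvalue sums also occur for Schrödinger operators; see Frank *et al.* (2020).

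### 1.2. Notation

$W$ is the space of absolutely continuous $f$ on $[0,1]$ with $J(f)<\infty$. We write $T_Lf=\max\{-L,\min\{f,L\}\}$. Since $J(T_Lf)\le J(f)$, we may assume $|m|\le L$ everywhere. The empirical distribution of the $X_i$ is $\hat\mu$, with norm $\|\cdot\|_n$ and inner product $\langle\cdot,\cdot\rangle_n$. The Wasserstein distance $d_1(\mu,\mu')$ is the minimum of $\mathbf E|U-U'|$ over $U\sim\mu$, $U'\sim\mu'$. For continuous $g$ on $[0,\infty)$, set

$$F_g(c)=\frac c\pi\int_0^{\pi/2}g(c\sin u)\,du .$$

Finally,

$$\psi(u)=1-\sqrt{(1-u^2)_+},\qquad \varphi_0(t)=(1-t)_+^2,\qquad \varphi_1(t)=(1+t^2)^{-2}.$$

### 1.3. Outline of the paper

Section 2 constructs the estimates. Section 3 contains the three theorems, and Section 4 their proofs.

## 2. Definition of the estimates

For a design $\mu$, let $S_\mu:L_2([0,1])\to L_2(\mu)$ map a function to its primitive with $\mu$-mean zero. This is a Hilbert–Schmidt operator. Write its singular values as $1/\omega_1\ge1/\omega_2\ge\cdots$ and put $\omega_0=0$. We call $\omega_j=\omega_j(\mu)\in[0,\infty]$ the *frequencies* of $\mu$. Sums over frequencies omit the infinite ones, except in Lemma 2.

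The singular value decomposition provides functions $f_0=1,f_1,\ldots$ in $W$ which form an orthonormal basis of $L_2(\mu)$ and satisfy

$$\int_0^1f_j'f'\,dx=\omega_j^2\langle f_j,f\rangle_\mu,\qquad \sum_j\omega_j^2\langle f_j,f\rangle_\mu^2\le J^2(f)\qquad(f\in W). \tag{2}$$

Suppose $\mu$ consists of atoms $x_1<\dots<x_N$ with masses $p_i$ and gaps $\ell_i=x_{i+1}-x_i$. Then the $f_j$ are linear splines (Demmler and Reinsch 1975), and $\omega_0^2,\ldots,\omega_{N-1}^2$ are the eigenvalues of

$$\sum_{i<N}|v_{i+1}-v_i|^2/\ell_i\quad\text{relative to}\quad\sum_{i\le N}p_i|v_i|^2. \tag{3}$$

The *lattice of size $N$* is the uniform distribution on the points $x_i=(2i-1)/(2N)$. For this design,

$$\omega_j=2N\sin\frac{\pi j}{2N},\qquad f_j(x_i)=\sqrt2\cos(\pi jx_i)\qquad(1\le j<N). \tag{4}$$

Let $\hat\omega_j,\hat f_j$ belong to $\hat\mu$, and put $\hat y_j=n^{-1}\sum_iY_i\hat f_j(X_i)$. For $\kappa,\lambda>0$ define

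$$\tilde m_{n,\kappa}=\sum_{j\ge0}(1-\kappa\hat\omega_j)_+\,\hat y_j\hat f_j,\qquad s_{n,\lambda}=\sum_{j\ge0}\frac{\hat y_j\hat f_j}{1+\lambda\hat\omega_j^2}.$$

The first is Speckman's estimate. The second is the smoothing spline, the unique minimizer over $W$ of $n^{-1}\sum_i|f(X_i)-Y_i|^2+\lambda J^2(f)$. Truncation does not increase this criterion, so $T_Ls_{n,\lambda}=s_{n,\lambda}$.

**Lemma 1.** *If $|Y|\le L$ and $J^2(m)\le Q$, then for every $n$ and every position of the design points,*

$$\mathbf E\{\|\tilde m_{n,\kappa}-m\|_n^2\,|\,X_1,\ldots,X_n\}\le\kappa^2Q+\frac{L^2}n\Big(1+\frac A\kappa\Big),$$

$$\mathbf E\{\|s_{n,\lambda}-m\|_n^2\,|\,X_1,\ldots,X_n\}\le\frac{\lambda Q}4+\frac{L^2}n\Big(1+\sqrt{\frac2{27\lambda}}\Big).$$

The two bounds are minimized by

$$\kappa_n=\Big(\frac{AL^2}{2Qn}\Big)^{1/3},\qquad\lambda_n=\frac23\Big(\frac{L^2}{Qn}\Big)^{2/3},$$

with values $C_*r_n+L^2/n$ and $r_n/2+L^2/n$.

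To avoid using $Q$, set aside the last $n_2=\lfloor n^{5/6}\rfloor$ observations. From the first $n_1=n-n_2$, compute $T_L\tilde m_{n_1,\kappa}$ for $\kappa\in\{1/n,2/n,\ldots,1\}$. Let $m_n^*$ be the candidate with the smallest sum of squared residuals on the observations set aside.

## 3. Main results

Everything below, including Lemma 1, derives from the following inequality.

**Theorem 1.** *Let $\mu$ be any probability measure on $[0,1]$.*

(a) *For every $c>0$,*

$$\sum_{j\ge1}\Big(1-\sqrt{(1-c^2/\omega_j^2)_+}\Big)\le\frac c2. \tag{5}$$

(b) *Let $\varphi\ge0$ be continuously differentiable on $[0,\infty)$. Suppose that, for some $c_0>0$, $F_\varphi$ is concave on $[0,c_0]$, $F_\varphi'(c_0)=0$, and $F_\varphi$ is non-increasing on $[c_0,\infty)$. Then for every $\kappa>0$,*

$$\kappa\sum_{j\ge1}\varphi(\kappa\omega_j)\le F_\varphi(c_0). \tag{6}$$

*Lattices of size $N$ give equality in the limit $\kappa\to0$, $2N\kappa\to c_0$.*

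**Definition 1.** Let $N_n\to\infty$. A sequence of designs $\mu_n$ is *asymptotically a lattice of size $N_n$* if there are discrete designs $\mu_n'$, with $M_n$ atoms, masses $p_i$ and gaps $\ell_i$, such that

$$\frac{M_n}{N_n}\to1,\qquad N_nd_1(\mu_n,\mu_n')\to0,\qquad\sum_{i\le M_n}\Big|p_i-\frac1{N_n}\Big|+\sum_{i<M_n}\Big|\ell_i-\frac1{N_n}\Big|\to0 .$$

**Theorem 2.** *Let $L,Q>0$.*

(a) *We have $R_n/r_n\to C_*$, and*

$$\sup_\mu\sup_{\mathcal P(\mu)}\mathbf E\|m_n^*-m\|_\mu^2\le C_*r_n+O(n^{-3/4}\log n).$$

(b) *A sequence of designs satisfies $R_n(\mu_n)/r_n\to C_*$ if and only if it is asymptotically a lattice of size*

$$N_n=\frac a{2\kappa_n}=0.777\ldots\Big(\frac{Qn}{L^2}\Big)^{1/3}.$$

**Theorem 3.** *For $L,Q>0$,*

$$\inf_{\lambda>0}\ \sup_\mu\sup_{\mathcal P(\mu)}\mathbf E\|s_{n,\lambda}-m\|_\mu^2=\Big(\frac12+o(1)\Big)r_n,$$

*and $\lambda=\lambda_n$ attains this value.*

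**Remark 1.** To guarantee the same risk, an arbitrary design requires asymptotically $3\pi A=1.176\ldots$ times as many observations as the uniform design. The reason is visible in (4). A lattice has only $N$ coefficients to estimate, but its frequencies lie below the values $\pi j$ of the uniform design, so the smoothness constraint restricts each coefficient less. The size $N_n$ balances these effects.

**Remark 2.** The estimate $m_n^*$ uses neither $\mu$ nor $Q$, whereas the lower bound allows both to be known. In the worst case, therefore, this knowledge does not improve the constant. The smoothing spline loses a factor $1/(2C_*)=1.059\ldots$.

**Remark 3.** In our setting, the penalty of Kohler *et al.* (2002) is $L^5(\log n)^2/(n\sqrt\lambda)$. Lemma 1 and the proof of Theorem 3 show that, for $\lambda$ of order $n^{-2/3}$, the largest variance of the smoothing spline at the design points is asymptotically $\sqrt{2/27}\,L^2/(n\sqrt\lambda)$. The uniform design gives $1/4$ in place of $\sqrt{2/27}$.

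**Remark 4.** Taking $c=\omega_j$ in (5) and discarding all terms after the $j$th gives Krein's bound for free ends,

$$\omega_j\ge2j. \tag{7}$$

The discarded terms are what make (5) asymptotically exact for a lattice of size $N$ at all $c\le2N$ simultaneously.

**Remark 5.** The proof of (5) uses the tridiagonal structure of (3). We do not determine the constant or the least favourable designs for higher smoothness or higher dimension.

## 4. Proofs

We begin with a continuity property of the frequencies.

**Lemma 2.** *With $1/\infty=0$, we have $\sum_{j\ge1}\big(\omega_j(\mu)^{-1}-\omega_j(\mu')^{-1}\big)^2\le d_1(\mu,\mu')$.*

**Proof.** Take an optimal coupling $(U,U')$. The operators sending $g$ to the centred versions of $\int_0^Ug$ and $\int_0^{U'}g$ have the same singular values as $S_\mu$ and $S_{\mu'}$. The squared Hilbert–Schmidt norm of their difference is at most $\mathbf E\int_0^1|I_{\{x<U\}}-I_{\{x<U'\}}|^2dx=\mathbf E|U-U'|$. By Mirsky (1960) and finite-rank approximation, the $\ell_2$ distance between two sequences of singular values is at most the Hilbert–Schmidt distance of the operators. □

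**Proof of Theorem 1.** There are four steps. For (a), Lemma 2 and Fatou's lemma allow us to assume that $\mu$ consists of $N\ge3$ atoms in $(0,1)$.

*Step 1. We close the string into a loop.* Put $\ell_N=1-x_N+x_1>0$, so that $\sum_{i\le N}\ell_i=1$. For $\alpha\in[0,\pi]$, add $|e^{\mathrm i\alpha}v_1-v_N|^2/\ell_N$ to the first form in (3), and call the resulting Hermitian matrix $K_\alpha$. Let $0\le e_1(\alpha)\le\dots\le e_N(\alpha)$ be its eigenvalues relative to $D=\operatorname{diag}(p_i)$. The added form has rank one, so

$$e_j(\alpha)\le\omega_j^2\qquad(1\le j<N). \tag{8}$$

In the expansion of $\det(K_\alpha-xD)$, only the two cycles running once round the loop depend on $\alpha$. Together they contribute $-2\cos\alpha/\prod_i\ell_i$. Hence there is a real polynomial $\Delta$, independent of $\alpha$, with

$$2\Delta(x)-2\cos\alpha=\Big(\prod_i\ell_i\Big)\det(K_\alpha-xD)=\Big(\prod_ip_i\ell_i\Big)\prod_{j=1}^N(e_j(\alpha)-x). \tag{9}$$

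The matrix $K_0$ is singular, so $\Delta(0)=1$. By the matrix-tree theorem, each of its diagonal cofactors equals $\sum_i\ell_i/\prod_i\ell_i$. Therefore $2\Delta'(0)=-\sum_ip_i\sum_i\ell_i=-1$, and

$$\operatorname{arcosh}\Delta(-y^2)=y+O(y^3)\qquad(y\downarrow0). \tag{10}$$

*Step 2. We compute a logarithmic potential.* Let $\chi(z)=-c^2(1-z)^2/(4z)$, which maps the unit circle onto $[0,c^2]$. For $0<r<1$ we have $\chi(r)=-y^2$, where $y=c(1-r)/(2\sqrt r)$. Let $\rho_r$ be the image under $\chi$ of the Poisson probability measure on the circle with pole $r$. Define

$$H_r(e)=\log(e+y^2)-\int\log|e-x|\,\rho_r(dx)\qquad(e\ge0).$$

Write $e=\chi(\zeta)$, where $|\zeta|=1$ if $e\le c^2$, and $\zeta=-s\in(-1,0)$ otherwise. In the first case put $s=1$. In both cases $(1-s)/(1+s)=\sqrt{(1-c^2/e)_+}$. We have

$$|\chi(\zeta)-\chi(z)|=\frac{c^2\,|z-\zeta|\,|1-z\zeta|}{4|z\zeta|}.$$

On the unit circle $|z-\zeta|=|1-z\bar\zeta|$, and the Poisson integral of $\log|1-z\bar\zeta|+\log|1-z\zeta|$ at $r$ is $2\log|1-r\zeta|$. Thus

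$$H_r(e)=\log\frac{|r-\zeta|}{r|1-r\zeta|}=\log\frac{r+s}{r(1+rs)}.$$

In particular, $H_r$ is non-negative and non-increasing in $e$, and

$$\lim_{r\uparrow1}\frac{H_r(\omega^2)}{1-r}=\frac{2s}{1+s}=\psi(c/\omega). \tag{11}$$

*Step 3. We prove* (a). By (8), (9) and Step 2,

$$\sum_{j=1}^{N-1}H_r(\omega_j^2)\le\sum_{j=1}^NH_r(e_j(\alpha))=\log\big(2\Delta(-y^2)-2\cos\alpha\big)-\int\log|2\Delta(x)-2\cos\alpha|\,\rho_r(dx).$$

Average over $\alpha$, using

$$\frac1\pi\int_0^\pi\log|2t-2\cos\alpha|\,d\alpha=\operatorname{arcosh}\max\{|t|,1\}\ge0\qquad(t\in\mathbb R).$$

The integrals may be interchanged because the integrand is bounded above. Since $\Delta(-y^2)>1$ by (9), we obtain

$$\sum_{j=1}^{N-1}H_r(\omega_j^2)\le\operatorname{arcosh}\Delta(-y^2).$$

Divide by $1-r$ and let $r\uparrow1$. Then (10) and (11) give (5).

*Step 4. We prove* (b). Every continuously differentiable $g$ satisfies the Abel inversion formula

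$$g(t)=2\int_0^{\pi/2}F_g'(t\sin u)\sin u\,du=2\int_0^\infty F_g'(c)\,d_c\psi(c/t)\qquad(t>0).$$

For $g(t)=t^k$, this is Wallis's identity $(k+1)\int_0^{\pi/2}\sin^ku\,du\int_0^{\pi/2}\sin^{k+1}u\,du=\pi/2$. The general case follows by polynomial approximation in $C^1([0,t])$.

Put $G(c)=\kappa\sum_{j\ge1}\psi(c/(\kappa\omega_j))$. This function is continuous and non-decreasing, and $0\le G(c)\le c/2$ by (a). Summing the inversion formula gives

$$\kappa\sum_{j\ge1}g(\kappa\omega_j)=2\int_0^\infty F_g'\,dG, \tag{12}$$

provided the positive part of $F_g'$ is $dG$-integrable. Take $g=\varphi$, write $F=F_\varphi$, and integrate by parts on $[0,c_0]$. As $F(0)=F'(c_0)=0$,

$$F(c_0)-\kappa\sum_{j\ge1}\varphi(\kappa\omega_j)=\int_0^{c_0}\big(c-2G(c)\big)\,d(-F')(c)+2\int_{c_0}^\infty|F'|\,dG. \tag{13}$$

Both terms on the right are non-negative, which proves (6). For lattices, (4) turns the left side of (6) into a Riemann sum converging to $F(c_0)$. □

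**Proof of Lemma 1.** We first check the hypotheses of Theorem 1(b). For $c\le1$,

$$F_{\varphi_0}(c)=\frac c2\Big(1-\frac{4c}\pi+\frac{c^2}2\Big),\qquad F_{\varphi_0}'(c)=\frac12\Big(1-\frac{8c}\pi+\frac{3c^2}2\Big).$$

The roots of the last quadratic are $a$ and a number larger than 1. For $c>1$,

$$F_{\varphi_0}(c)=\frac1\pi\int_0^1(1-t)^2(1-t^2/c^2)^{-1/2}dt .$$

It follows that

$$F_{\varphi_0}''<0\ \text{ on }[0,a],\qquad F_{\varphi_0}'(a)=0,\qquad F_{\varphi_0}'<0\ \text{ on }(a,\infty),\qquad F_{\varphi_0}(a)=A. \tag{14}$$

Similarly,

$$F_{\varphi_1}(c)=\frac{c(2+c^2)}{4(1+c^2)^{3/2}},\qquad F_{\varphi_1}'(c)=\frac{2-c^2}{4(1+c^2)^{5/2}},$$

so the hypotheses hold for $\varphi_1$ with $c_0=\sqrt2$ and $F_{\varphi_1}(c_0)=\sqrt{2/27}$.

Both estimates have the form $\hat m=\sum_jw(\kappa\hat\omega_j)\hat y_j\hat f_j$ with $0\le1-w(t)\le\beta t$. For $\tilde m_{n,\kappa}$ we have $w^2=\varphi_0$ and $\beta=1$. For $s_{n,\lambda}$ we have $w^2=\varphi_1$, $\beta=1/2$ and $\kappa=\sqrt\lambda$. Given the $X_i$, the coefficient $\hat y_j$ has mean $\langle m,\hat f_j\rangle_n$ and variance at most $L^2/n$. By (2), the conditional risk is at most

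$$\beta^2\kappa^2Q+\frac{L^2}n\Big(1+\sum_{j\ge1}w^2(\kappa\hat\omega_j)\Big).$$

Now apply (6) to $\hat\mu$. □

In both cases $t^2w^2(t)\le\min\{1,t^{-2}\}\le2\psi(1/t)$. Hence (2) and (5) also give

$$\mathbf EJ^2(\hat m)\le Q+\frac{L^2}{n\kappa^3}. \tag{15}$$

The next lemma, a relative deviation bound of Vapnik–Chervonenkis type, passes from $\hat\mu$ to $\mu$.

**Lemma 3.** *Let $0<\varepsilon\le1$ and $\eta=(2+6\varepsilon^{-1}\log n)/n$. With probability at least $1-1/n$, all $g\in W$ satisfy*

$$\|g\|_\mu^2\le(1+\varepsilon)\|g\|_n^2+\eta\big(\|g\|_\infty^2+2\|g\|_\infty J(g)\big).$$

**Proof.** If $Z$ is binomial $(n,p)$, then $\mathbf Ee^{-\varepsilon Z}\le e^{-np\varepsilon/(1+\varepsilon)}$. Markov's inequality yields

$$P\{np\ge(1+\varepsilon)Z+6\varepsilon^{-1}\log n\}\le n^{-3}.$$

Suppose first that $\mu$ is uniform. Apply this bound to the at most $n^2$ open intervals with endpoints in $\{0,1/n,\ldots,1\}$, and approximate other intervals from inside. With probability at least $1-1/n$,

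$$\mu(I)\le(1+\varepsilon)\hat\mu(I)+\eta\qquad\text{for all intervals }I.$$

The same holds for every $\mu$, since preimages of intervals under the quantile function are intervals.

Apply this inequality to each component of $\{g^2>t\}$ and integrate over $0<t<\|g\|_\infty^2$. The number of components exceeds the number of solutions of $g^2=t$ by at most one. By Banach's indicatrix formula, its integral is at most $\|g\|_\infty^2+\int|(g^2)'|\le\|g\|_\infty^2+2\|g\|_\infty J(g)$. □

Our last auxiliary result describes near equality in (6). Let $\nu$ be the atomless measure on $[0,a]$ defined by $\int g\,d\nu=F_g(a)$.

**Lemma 4.** *Let $\kappa=\kappa_n$, $N=a/(2\kappa)$ and $\omega_j=\omega_j(\mu_n)$. The following are equivalent as $n\to\infty$:*

(i) $\kappa\sum_{j\ge1}\varphi_0(\kappa\omega_j)\to A$;

(ii) $\kappa\sum_{j\ge1}g(\kappa\omega_j)\to\int g\,d\nu$ *for all continuous $g$ with compact support in $[0,\infty)$;*

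(iii) *$\mu_n$ is asymptotically a lattice of size $N$.*

**Proof.** Statement (ii) says that $N^{-1}\sum_{j\ge1}\delta_{\omega_j/N}$ converges vaguely to the law of $2\sin U$, with $U$ uniform on $(0,\pi/2)$.

It is unaffected if $\mu_n$ is replaced by $\mu_n'$ with $Nd_1(\mu_n,\mu_n')\to0$. Indeed, Lemma 2 gives $\sum_j(N/\omega_j-N/\omega_j')^2=o(N)$. Also, $t\mapsto g(1/t)$ is bounded and uniformly continuous, and by (7) only $O(N)$ terms in (ii) are non-zero.

*Step 1.* (i) *and* (ii) *are equivalent.* Taking $g=\varphi_0$ shows that (ii) implies (i).

Conversely, under (i) both terms on the right of (13) tend to zero. By (14) and the monotonicity of $G$, the first gives $G(c)\to c/2$ for $c\le a$. The second gives $G(c)-G(c')\to0$ for $a<c'<c$. Since $G(c')\le c'/2$, we conclude that $G(c)\to\min\{c,a\}/2$ for every $c$.

Let $g$ be continuously differentiable with compact support. For large $c$, $F_g(c)=\pi^{-1}\int g(t)(1-t^2/c^2)^{-1/2}dt$, so $F_g'(c)=O(c^{-3})$. Together with $G(c)\le c/2$, this permits passage to the limit in (12). The limit is $\int_0^aF_g'=F_g(a)$. Uniform approximation and (7) extend this to continuous $g$.

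*Step 2. Under* (ii), *the design is close to one with about $N$ atoms.* Fix $0<\delta<1$ and divide $[0,1]$ into cells of length $h=1/\lceil N/\delta\rceil$. Call a cell heavy if its mass is at least $\delta h$. The other cells have total mass at most $\delta$. Choose a maximal family of pairwise non-adjacent heavy cells, and let $k$ be its size.

To each chosen cell attach the function equal to 1 on the cell and falling linearly to 0 at distance $h/2$ from it. These functions are non-zero on disjoint sets. Each has $J^2(f)\le4/h$ and $\|f\|_{\mu_n}^2\ge\delta h$. By (2) and the min–max principle, $\omega_{k-1}^2\le4/(\delta h^2)=O(N^2)$. Hence (ii) gives $k\le(1+o(1))N$.

Take the midpoints of the chosen cells together with the lattice points of size $\lceil\sqrt\delta N\rceil$, and move all mass to the nearest of these points. Mass in heavy cells travels at most $2\delta/N$, and the rest at most $1/(\sqrt\delta N)$. The new design has at most $(1+\sqrt\delta+o(1))N$ atoms and is within $d_1$-distance $(2\delta+\sqrt\delta)/N$ of $\mu_n$.

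Letting $\delta\to0$ slowly, we obtain designs $\mu_n'$ with $M\le(1+o(1))N$ atoms and $Nd_1(\mu_n,\mu_n')\to0$. They satisfy (ii), which forces $M/N\to1$.

*Step 3. The masses and gaps of $\mu_n'$ are nearly equal.* Put

$$(z_1,\ldots,z_{2M-1})=N(p_1,\ell_1,p_2,\ldots,\ell_{M-1},p_M),\qquad b_i=(z_iz_{i+1})^{-1/2}.$$

Let $B$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $b_i$. By (3), the numbers $\omega_j(\mu_n')/N$, $1\le j<M$, are the singular values of a bidiagonal matrix with entries $\pm b_i$. So the eigenvalues of $B$ are $0$ and $\pm\omega_j(\mu_n')/N$. Thus (ii) means that their empirical distribution tends to the arcsine law on $[-2,2]$.

Only $o(N)$ of the $b_i$ exceed 3. To see this, select at least a third of these indices from one residue class modulo 3. The pairs $\{i,i+1\}$ define a block diagonal principal submatrix with one eigenvalue above 3 in each block. By interlacing, $B$ has at least as many eigenvalues above 3, and it has only $o(N)$.

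Replace these entries by zero. This perturbation has rank $o(N)$, so it preserves the limiting distribution, and the new matrix has norm at most 6. The arcsine law has second moment 2, whence $\sum_{b_i\le3}b_i^2=2N+o(N)$. Since $\sum_iz_i\le2N$,

$$\sum_{i:\,b_i\le3}\Big(\frac1{z_iz_{i+1}}+z_i+z_{i+1}-3\Big)\le2N+4N-6N+o(N)=o(N).$$

By the arithmetic–geometric mean inequality each summand is non-negative. It is bounded away from zero when $(z_i,z_{i+1})$ lies outside a neighbourhood of $(1,1)$. Hence $\sum_i(1-z_i)_+=o(N)$. As $\sum_i(z_i-1)\le o(N)$, we get $\sum_i|z_i-1|=o(N)$, which is (iii).

*Step 4.* (iii) *implies* (ii). Form $B$ from the design $\mu_n'$ of Definition 1. All but $o(N)$ of the $b_i$ are within $o(1)$ of 1. So $B$ differs from the matrix with all $b_i=1$ by a matrix of rank $o(N)$ plus one of norm $o(1)$. Its eigenvalue distribution therefore tends to the arcsine law. □

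**Proof of Theorem 2.** There are three steps. Implied constants may depend on $L$ and $Q$, but not on the design.

*Step 1. The upper bound.* Let $\kappa$ be of exact order $n^{-1/3}$. Apply Lemma 3 with $\varepsilon=n^{-1/6}$ to $g=T_L\tilde m_{n,\kappa}-m$. Here

$$\|g\|_\infty\le2L,\qquad J(g)\le J(\tilde m_{n,\kappa})+\sqrt Q,\qquad\|g\|_n\le\|\tilde m_{n,\kappa}-m\|_n .$$

The exceptional event contributes at most $4L^2/n$ to the risk. Lemma 1 and (15) give

$$\mathbf E\|T_L\tilde m_{n,\kappa}-m\|_\mu^2\le\kappa^2Q+\frac{AL^2}{n\kappa}+O(n^{-5/6}\log n). \tag{16}$$

The responses and the $n$ candidates for $m_n^*$ are bounded by $L$. The inequality for sample splitting (Györfi *et al.* 2002, Theorem 7.1) therefore gives, for $0<\delta\le1$ and an absolute constant $C$,

$$\mathbf E\|m_n^*-m\|_\mu^2\le(1+\delta)\min_\kappa\mathbf E\|T_L\tilde m_{n_1,\kappa}-m\|_\mu^2+\frac{CL^2(1+\log n)}{\delta n_2}.$$

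Take $\delta=n^{-1/12}$ and use (16), with sample size $n_1$, at the grid point nearest to $\kappa_n$. This proves the inequality in (a).

*Step 2. Necessity in* (b). From now on $\kappa=\kappa_n$, so that

$$\kappa^2Q=\frac{AL^2}{2n\kappa},\qquad C_*r_n=\frac{3AL^2}{2n\kappa}. \tag{17}$$

Let $\omega_j,f_j$ belong to $\mu_n$. The statistic $n^{-1}\sum_iY_if_j(X_i)$ is unbiased for $\langle m,f_j\rangle_{\mu_n}$ and has variance at most $L^2/n$. Multiplying it by $(1-\kappa\omega_j)_+$ and using (2), we get

$$R_n(\mu_n)\le\kappa^2Q+\frac{L^2}n\Big(1+\sum_{j\ge1}\varphi_0(\kappa\omega_j)\Big).$$

If $R_n(\mu_n)/r_n\to C_*$, then (6) and (17) imply statement (i) of Lemma 4, and hence (iii).

*Step 3. Sufficiency in* (b). We use a version of Pinsker's prior together with the van Trees inequality, following Belitser and Levit (1995). Let $\mu_n$ be asymptotically a lattice of size $N_n$, so that Lemma 4(ii) holds. The equation $1-8a/\pi+3a^2/2=0$ gives

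$$\int t(1-t)\,\nu(dt)=\frac A2,\qquad\int(1-t)\,\nu(dt)=\frac{3A}2. \tag{18}$$

Fix $0<\varepsilon<a$; constants may now depend on $\varepsilon$. Put $t_j=\kappa\omega_j$, let $\mathcal I=\{j:\varepsilon\le t_j<1\}$, and set

$$\sigma_j^2=(1-\varepsilon)\frac{L^2}n\cdot\frac{1-t_j}{t_j}\qquad(j\in\mathcal I).$$

Let the $\xi_j$ be independent, with a common smooth density supported in some $[-b,b]$, second moment at most 1 and Fisher information at most $1+\varepsilon$. Such a density is obtained by smoothly truncating and rescaling the normal density. Set $\theta_j=\sigma_j\xi_j$ and $m_\theta=\sum_{j\in\mathcal I}\theta_jf_j$.

The sum $J^2(m_\theta)=\sum_{\mathcal I}\omega_j^2\sigma_j^2\xi_j^2$ has $O(1/\kappa)$ independent terms, each of size $O(\kappa)$. By Lemma 4(ii), (17) and (18), its mean is at most $(1-\varepsilon)Q+o(1)$. Chebyshev's inequality gives

$$P\{J^2(m_\theta)>Q\}\to0. \tag{19}$$

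Uniformly on the support of the prior, $J(m_\theta)=O(1)$ and $\|m_\theta\|_{\mu_n}^2\le b^2\sum\sigma_j^2=O(r_n)$. The $m_\theta$ are thus equicontinuous. By Definition 1, $\mu_n$ converges weakly to the uniform distribution. These facts imply $\sup_\theta\|m_\theta\|_\infty\to0$.

For large $n$, we may therefore let $Y$ take the values $\pm L$ with conditional mean $m_\theta(X)$. The Fisher information of the sample about $\theta_j$ is then

$$n\int\frac{f_j^2}{L^2-m_\theta^2}\,d\mu_n\le(1+\varepsilon)\frac n{L^2}.$$

Given any estimate $m_n$, let $\hat\theta_j$ be the point of $[-b\sigma_j,b\sigma_j]$ nearest to $\langle m_n,f_j\rangle_{\mu_n}$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes quadratic risk from below by the reciprocal of the sum of the mean Fisher information of the sample and that of the prior. Applied conditionally on the other coordinates, it gives

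$$\mathbf E(\hat\theta_j-\theta_j)^2\ge\frac1{(1+\varepsilon)(n/L^2+\sigma_j^{-2})}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{L^2}n(1-t_j).$$

The sum $\sum_{\mathcal I}(\hat\theta_j-\theta_j)^2$ is at most $\|m_n-m_\theta\|_{\mu_n}^2$. It is also at most $4b^2\sum\sigma_j^2=O(r_n)$, so by (19) the event $J^2(m_\theta)>Q$ contributes $o(r_n)$ to its expectation. Consequently,

$$R_n(\mu_n)\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{L^2}{n\kappa}\int_{[\varepsilon,a]}(1-t)\,\nu(dt)-o(r_n).$$

Letting $\varepsilon\to0$ and using (17) and (18), we find $\liminf R_n(\mu_n)/r_n\ge C_*$. Since $R_n(\mu_n)\le R_n$, and lattices of size $\lceil N_n\rceil$ satisfy Definition 1, Step 1 completes both (a) and (b). □

**Proof of Theorem 3.** The argument for (16) applies equally to $s_{n,\lambda_n}$ and gives the upper bound.

For the lower bound, write $u_n=(L^2/(Qn))^{2/3}$. First let $\lambda/u_n\to\tau\in(0,\infty)$. Let $\mu$ be the lattice of size $N=\lceil(2\lambda)^{-1/2}\rceil$, put $k=\lfloor N/2\rfloor$, and take $m=\sqrt Qf_k/\omega_k$ with $Y=\pm L$. By (4),

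$$J^2(m)=Q,\qquad\lambda\omega_k^2\to1,\qquad\|m\|_\infty\to0 .$$

Since $n/N$ is of order $n^{2/3}$, Chernoff's bound shows that, with probability tending to one, all empirical masses equal $(1+o(1))/N$ uniformly. We condition on design points with this property. The ratios $\|\cdot\|_n/\|\cdot\|_\mu$ and, by (3), $\hat\omega_j/\omega_j$ then tend to 1 uniformly.

The variance part of the conditional risk in $\|\cdot\|_n$ is at least

$$\frac{L^2-\|m\|_\infty^2}n\sum_j\varphi_1(\sqrt\lambda\,\hat\omega_j)=\Big(\sqrt{\frac2{27\tau}}+o(1)\Big)r_n, \tag{20}$$

because $2N\sqrt\lambda\to\sqrt2$.

Let $h=m-\mathbf E\{s_{n,\lambda}|X_1,\ldots,X_n\}$. The normal equations read $\langle h,f\rangle_n+\lambda\int h'f'=\lambda\int m'f'$ for $f\in W$. With $f=m$, (2) turns them into

$$\langle h,m\rangle_n+\lambda\omega_k^2\langle h,m\rangle_\mu=\lambda\omega_k^2\|m\|_\mu^2 .$$

By the Cauchy–Schwarz inequality,

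$$\|h\|_n^2\ge\Big(\frac14+o(1)\Big)\|m\|_\mu^2=\Big(\frac\tau4+o(1)\Big)r_n. \tag{21}$$

The minimum of $\tau/4+\sqrt{2/(27\tau)}$ is $1/2$, attained at $\tau=2/3$. This proves the lower bound when $0<\tau<\infty$.

For a fixed distribution and fixed design points, the left side of (20) decreases in $\lambda$ and that of (21) increases in $\lambda$. If $\lambda/u_n\to0$, use the distribution constructed above for a small fixed $\tau$ and apply (20). If $\lambda/u_n\to\infty$, use a large fixed $\tau$ and apply (21). In both cases the maximal risk divided by $r_n$ tends to infinity. Every sequence of smoothing parameters has a subsequence of one of these three types, so the theorem follows. □

## References

Banks, D.O. (1960) Bounds for the eigenvalues of some vibrating systems. *Pacific J. Math.*, **10**, 439–474.

Belitser, E.N. and Levit, B.Y. (1995) On minimax filtering over ellipsoids. *Math. Methods Statist.*, **4**, 259–273.

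Carter, C.K., Eagleson, G.K. and Silverman, B.W. (1992) A comparison of the Reinsch and Speckman splines. *Biometrika*, **79**, 81–91.

Demmler, A. and Reinsch, C. (1975) Oscillation matrices with spline smoothing. *Numer. Math.*, **24**, 375–382.

Eckhardt, J. and Kostenko, A. (2023) Trace formulas and inverse spectral theory for generalized indefinite strings. arXiv:2311.01189.

Efromovich, S. (1996) On nonparametric regression for IID observations in a general setting. *Ann. Statist.*, **24**, 1126–1144.

Frank, R.L., Gontier, D. and Lewin, M. (2020) The periodic Lieb–Thirring inequality. arXiv:2010.02981.

Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Golubev, G.K. and Nussbaum, M. (1990) A risk bound in Sobolev class regression. *Ann. Statist.*, **18**, 758–778.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002) *A Distribution-Free Theory of Nonparametric Regression*. New York: Springer-Verlag.

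Killip, R. and Simon, B. (2003) Sum rules for Jacobi matrices and their applications to spectral theory. *Ann. of Math.*, **158**, 253–321.

Kohler, M. (2000) Inequalities for uniform deviations of averages from expectations with applications to nonparametric regression. *J. Statist. Plann. Inference*, **89**, 1–23.

Kohler, M., Krzyżak, A. and Schäfer, D. (2002) Application of structural risk minimization to multivariate smoothing spline regression estimates. *Bernoulli*, **8**, 475–489.

Krein, M.G. (1955) On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability. *Amer. Math. Soc. Transl. (2)*, **1**, 163–187.

Mirsky, L. (1960) Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, **11**, 50–59.

Nussbaum, M. (1985) Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.*, **13**, 984–997.

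Pathak, R., Wainwright, M.J. and Xiao, L. (2024) Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, **52**, 2816–2850.

Pinsker, M.S. (1980) Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, **16**, 120–133.

Speckman, P. (1985) Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.*, **13**, 970–983.

Stone, C.J. (1982) Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, **10**, 1040–1053.

Thouless, D.J. (1972) A relation between the density of states and range of localization for one dimensional random systems. *J. Phys. C*, **5**, 77–81.
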